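\documentclass[11pt,a4paper]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{booktabs,array}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}

\title[The HDLSS dual decomposition by convexity]{The Sub-Gaussian HDLSS Dual Decomposition:\\
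A Short Proof by Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We give a short proof of the dual bulk decomposition of Nakayama (2026). That theorem bounds, with high probability, what remains of the dual sample covariance of sub-Gaussian factor data after the signal scores and the mean noise are subtracted. Our proof uses the exponential series, the convexity of $y\mapsto\cosh\sqrt y$, and one application of Markov's inequality. It quotes no concentration theorem and needs no polarization, net, or union bound. It yields the theorem with the constant $2$, without the logarithm of the sample size, and in the Frobenius norm. The oracle bounds for noise reduction and for cross-data matrices follow in a few lines.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
Principal component analysis of $n$ observations in $\R^d$ can be carried out on an $n\times n$ matrix, the dual sample covariance. In the high-dimension, low-sample-size (HDLSS) setting, the many weak directions contribute roughly a multiple of the identity to the Gram matrix of the data; see \citet{HallMarronNeeman2005}, \citet{AhnEtAl2007}, and \citet{JungMarron2009}. The noise-reduction methodology (NRM) of \citet{YataAoshima2012} estimates this multiple, and the cross-data-matrix methodology (CDM) of \citet{YataAoshima2010} works with a block in which it is absent.

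\citet[Theorem~4.1]{Nakayama2026} quantifies the approximation for independent sub-Gaussian factors and bases a finite-sample analysis of NRM on it. The proof treats the diagonal entries of the noise Gram matrix by the Hanson--Wright inequality, and the other entries by a bilinear inequality obtained through polarization. A union bound then controls the largest entry, which in turn controls the operator norm. The theorem can also be deduced from earlier work: from the net argument of \citet{BartlettEtAl2020}, or from the vector Bernstein inequality of \citet[Theorem~3.3]{Pinelis1994}. Section~\ref{sec:discussion} compares these routes.

Our observation is that nothing has to be controlled uniformly, over either entries or directions. The Frobenius norm of an $n\times n$ matrix is $n$ times the root mean square of its entries. By convexity, a bound on $\E\cosh$ passes from the entries to their root mean square without loss, however the entries depend on one another. The whole matrix therefore costs one line more than a single entry.

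\subsection{Contributions}
This note does three things.
\begin{enumerate}
\item It proves the dual bulk decomposition from first principles. The complete argument consists of Lemmas~\ref{lem:mgf} and~\ref{lem:rms} and the proof of Theorem~\ref{thm:dual}.
\item It obtains, with no additional work, a stronger statement than the original: the constant is explicit, the term $\log(2n^2)$ disappears, and the Frobenius norm replaces the operator norm.
\item It derives the NRM and CDM oracle bounds from the same calculation.
\end{enumerate}

The ingredients are classical. Lemma~\ref{lem:mgf} is the usual first step toward Bernstein's inequality \citep[Chapter~2]{BoucheronEtAl2013}. Jensen's inequality was used to handle averages of dependent variables by \citet[Section~5]{Hoeffding1963}. The hyperbolic cosine of a norm is the function used by \citet{Pinelis1994}, whose theorem also gives our Frobenius bound up to the constant. Averaged exponential moments replace a union bound in \citet{Zhivotovskiy2024} and \citet{LiuPowerChen2025}, where the average runs over balls or spheres. What we offer is the short proof that results from averaging over matrix entries.

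\section{Model and notation}\label{sec:setup}
\subsection{Dual representation}
We keep the notation of \citet{Nakayama2026}. Let $r=n-1$ and $m<r$. Take an orthogonal $d\times d$ matrix $[H_s\ H_0]$, where $H_s$ has $m$ columns, and nonnegative diagonal matrices $\Lambda_s=\diag(\lambda_1,\ldots,\lambda_m)$ and $\Lambda_0=\diag(\lambda_{m+1},\ldots,\lambda_d)$. The observations are the columns of
\begin{equation}\label{eq:model}
X=H_s\Lambda_s^{1/2}Z_s+H_0\Lambda_0^{1/2}Z_0,
\end{equation}
where $Z_s$ and $Z_0$ hold the first $m$ and the last $d-m$ rows of a random $d\times n$ matrix $(z_{jk})$. With $P_n=I_n-n^{-1}\ind_n\ind_n^\top$, the dual sample covariance and its signal part are
\begin{equation}
S_D=\frac1rP_nX^\top XP_n,\qquad A_s=\frac1rP_nZ_s^\top\Lambda_sZ_sP_n.
\end{equation}
The bulk eigenvalues enter through
\begin{equation}
\tau_0=\sum_{j>m}\lambda_j,\qquad q_0=\Bigl(\sum_{j>m}\lambda_j^2\Bigr)^{1/2},\qquad b_0=\max_{j>m}\lambda_j.
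\end{equation}

\subsection{Sub-Gaussian formulation}
\begin{assumption}[SG-I]\label{ass:sgi}
The variables $z_{jk}$ are independent, with $\E z_{jk}=0$, $\E z_{jk}^2=1$, and $\E\exp(z_{jk}^2/K^2)\le2$.
\end{assumption}
By monotone convergence, the last condition is equivalent to the condition $\norm{z_{jk}}_{\psi_2}\le K$ in \citet[Assumption~2.2]{Nakayama2026}.

\section{Concentration tools}\label{sec:tools}
\begin{lemma}[Weighted sums]\label{lem:mgf}
Let $(\xi_j)$ be finitely many independent variables with $\E e^{\abs{\xi_j}}\le2$, and let $\abs{c_j}\le1$. Then
\begin{equation}
\E\exp\Bigl(\sum_jc_j(\xi_j-\E\xi_j)\Bigr)\le\exp\Bigl(\sum_jc_j^2\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
For $\abs c\le1$ and $p\ge2$ we have $(cx)^p\le c^2\abs x^p$, so the exponential series gives $e^{cx}\le1+cx+c^2(e^{\abs x}-1)$. Thus $\E e^{c_j\xi_j}\le1+c_j\E\xi_j+c_j^2\le\exp(c_j\E\xi_j+c_j^2)$. Multiply over $j$.
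\end{proof}

\begin{lemma}[Root mean squares]\label{lem:rms}
Let $u\ge0$, and let $Y_1,\ldots,Y_N$ be arbitrarily dependent variables with $\E\cosh Y_i\le e^u$. Then $R=(N^{-1}\sum_iY_i^2)^{1/2}$ satisfies $\Pr(R>2u)\le2e^{-u}$.
\end{lemma}
\begin{proof}
The function $\cosh\sqrt y=\sum_{p\ge0}y^p/(2p)!$ is convex on $[0,\infty)$, so $\cosh R\le N^{-1}\sum_i\cosh Y_i$. By Markov's inequality, $\Pr(R>2u)\le e^u/\cosh(2u)\le2e^{-u}$.
\end{proof}

\section{High-probability dual decomposition}\label{sec:dual}
\begin{theorem}[Dual bulk decomposition]\label{thm:dual}
Suppose that SG-I holds. For $u\ge0$, set $D(u)=\max\{q_0\sqrt u,\,b_0u\}$. With probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:dual}
S_D=A_s+\frac{\tau_0}{r}P_n+E_N,\qquad
\norm{E_N}_{\op}\le\norm{E_N}_{\F}\le\delta_N(u):=\frac{2K^2n}{r}D(u).
\end{equation}
\end{theorem}
\begin{proof}
Let $W=K^{-2}(Z_0^\top\Lambda_0Z_0-\tau_0I_n)$. By \eqref{eq:model}, $X^\top X=Z_s^\top\Lambda_sZ_s+Z_0^\top\Lambda_0Z_0$, so the identity in \eqref{eq:dual} holds with $E_N=K^2r^{-1}P_nWP_n$. Orthogonal projections do not increase the Frobenius norm, so it is enough to show that $\Pr\{\norm W_{\F}>2nD(u)\}\le2e^{-u}$. This is trivial if $u=0$ or $\Lambda_0=0$. Otherwise put $t=u/D(u)$, so that $tb_0\le1$ and $t^2q_0^2\le u$.

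Fix $k$ and $l$, equal or not. Then $W_{kl}=\sum_{j>m}\lambda_j(\xi_j-\E\xi_j)$ with $\xi_j=z_{jk}z_{jl}/K^2$. The $\xi_j$ are independent, and $\E e^{\abs{\xi_j}}\le2$ because $e^{\abs{xy}}\le e^{(x^2+y^2)/2}\le(e^{x^2}+e^{y^2})/2$. Lemma~\ref{lem:mgf}, with $c_j=t\lambda_j$ and with $c_j=-t\lambda_j$, gives
\begin{equation}\label{eq:entry}
\E\cosh(tW_{kl})\le e^{t^2q_0^2}\le e^u.
\end{equation}
The $n^2$ variables $tW_{kl}$ have root mean square $t\norm W_{\F}/n$. By Lemma~\ref{lem:rms}, this exceeds $2u=2tD(u)$ with probability at most $2e^{-u}$.
\end{proof}

\begin{remark}[The original statement]\label{rem:original}
Under the same assumption and with the same probability, \citet[Theorem~4.1]{Nakayama2026} asserts that, for an absolute constant $C$,
\begin{equation}
\norm{E_N}_{\op}\le\Delta_N(u)=\frac{CK^2n}{r}\bigl(q_0\sqrt L+b_0L\bigr),\qquad L=u+\log(2n^2).
\end{equation}
Since $D(u)\le q_0\sqrt L+b_0L$, Theorem~\ref{thm:dual} proves this with $C=2$ for all $d$, $n$, $\Lambda_0$, and $u\ge0$.
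\end{remark}

\section{NRM and block correction}\label{sec:nrm}
Both $S_D$ and $A_s$ are symmetric and annihilate $\ind_n$. Let $a_1\ge\cdots\ge a_r$ and $s_1\ge\cdots\ge s_r$ be their respective eigenvalues on $\ind_n^\perp$. Since $A_s$ is positive semidefinite of rank at most $m$, we have $s_j=0$ for $j>m$. For $i\le m$, the sequential and block NRM estimators are
\begin{equation}
\wt\lambda_i=a_i-\frac1{r-i}\sum_{j=i+1}^ra_j,\qquad
\wh\lambda_i^B=a_i-\frac1{r-m}\sum_{j=m+1}^ra_j.
\end{equation}
\citet[Theorem~5.2]{Nakayama2026} identifies their targets and bounds the errors by $2\norm{E_N}_{\op}$, using Weyl's inequality. We follow that argument with the Hoffman--Wielandt inequality instead. It states that the decreasingly ordered eigenvalues $\alpha_j,\beta_j$ of symmetric matrices $A,B$ satisfy $\sum_j(\alpha_j-\beta_j)^2\le\norm{A-B}_{\F}^2$; see \citet{StewartSun1990}.

\begin{corollary}[Oracle bounds]\label{cor:oracle}
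On the event \eqref{eq:dual}, for every $i\le m$,
\begin{equation}
\bigl|\wh\lambda_i^B-s_i\bigr|\le\sqrt2\,\delta_N(u),\qquad
\Bigl|\wt\lambda_i-s_i+\frac1{r-i}\sum_{j=i+1}^ms_j\Bigr|\le\sqrt2\,\delta_N(u).
\end{equation}
\end{corollary}
\begin{proof}
Put $e_j=a_j-s_j-\tau_0/r$. The Hoffman--Wielandt inequality on $\ind_n^\perp$ gives $\sum_je_j^2\le\delta_N(u)^2$. The two errors equal $e_i-(r-h)^{-1}\sum_{j=h+1}^re_j$, with $h=m$ and $h=i$ respectively. The squared coefficients of this linear form sum to $1+(r-h)^{-1}\le2$, and the Cauchy--Schwarz inequality applies.
\end{proof}

The fixed-$n$ limit and the population bound in \citet[Corollary~4.2 and Theorem~6.3]{Nakayama2026} use the decomposition only through the bound on $\norm{E_N}_{\op}$. Their proofs can therefore be read with $\delta_N$ in place of $\Delta_N$.

\section{Cross-data matrices}\label{sec:cdm}
Partition $\{1,\ldots,n\}$ into fixed sets $J_1,J_2$ of sizes $n_1,n_2\ge2$. For $g=1,2$, let $X_g$ and $Z_{s,g}$ consist of the columns of $X$ and $Z_s$ indexed by $J_g$, and put $r_g=n_g-1$. The cross-data matrix and its signal part are
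\begin{equation}
C_D=\frac{P_{n_1}X_1^\top X_2P_{n_2}}{\sqrt{r_1r_2}},\qquad
C_s=\frac{P_{n_1}Z_{s,1}^\top\Lambda_sZ_{s,2}P_{n_2}}{\sqrt{r_1r_2}}.
\end{equation}

\begin{corollary}[Cross-noise bound]\label{cor:cdm}
Suppose that SG-I holds and $u\ge0$. With probability at least $1-2e^{-u}$, the singular values satisfy
\begin{equation}
\max_i\abs{\sigma_i(C_D)-\sigma_i(C_s)}\le\norm{C_D-C_s}_{\op}\le\norm{C_D-C_s}_{\F}
\le2K^2\sqrt{\frac{n_1n_2}{r_1r_2}}\,D(u).
\end{equation}
\end{corollary}
\begin{proof}
The first inequality is Weyl's, valid for any two matrices of equal size \citep{StewartSun1990}. For the last, let $W'$ be the $J_1\times J_2$ block of $W$. It contains no diagonal entry of $W$, so $C_D-C_s=K^2(r_1r_2)^{-1/2}P_{n_1}W'P_{n_2}$. As before, we may assume $D(u)>0$. By \eqref{eq:entry}, Lemma~\ref{lem:rms} applies to the $n_1n_2$ entries of $tW'$. It gives $\norm{W'}_{\F}\le2\sqrt{n_1n_2}\,D(u)$ with the stated probability.
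\end{proof}
This contains \citet[Theorem~8.1]{Nakayama2026}, in which $u+\log(2n_1n_2)$ appears in the error bound in place of $u$.

\section{Scope and failure modes}\label{sec:scope}
\subsection{Dependence}
The proof of Theorem~\ref{thm:dual} uses three facts: the rows of $Z_0$ are independent, each row has second-moment matrix $I_n$, and the entries obey the exponential moment bound. The signal scores may be arbitrary, and the entries within a row may be dependent.

Independence between rows cannot simply be dropped. Let $n\ge3$ and $\Lambda_0=I_p$, and let every row of $Z_0$ equal the same vector $w^\top$ of independent random signs. A nonzero vector orthogonal to $\ind_n$ and $w$ is an eigenvector of $E_N$ with eigenvalue $-p/r$. For fixed $n$ and $u$, however, $\delta_N(u)=O(\sqrt p)$.

\subsection{Growing sample size}
For Gaussian factors, the restriction of $rE_N$ to $\ind_n^\perp$ has the law of $\sum_{j>m}\lambda_j(g_jg_j^\top-I_r)$, with independent standard normal $g_j\in\R^r$. Since $\E\|g_jg_j^\top-I_r\|_{\F}^2=r(r+1)$, we obtain $\E\norm{E_N}_{\F}^2=(n/r)q_0^2$. At fixed $u>0$, the bound $\delta_N(u)$ thus has the order of the root mean square of $\norm{E_N}_{\F}$, for every $n$ and every bulk spectrum.

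The operator norm can be smaller. In the course of bounding the extreme eigenvalues of a weighted Gram matrix, \citet{BartlettEtAl2020} obtain an estimate which here reads
\begin{equation}\label{eq:net}
\norm{E_N}_{\op}\le\frac{CK^2}{r}\bigl\{q_0\sqrt{n+u}+b_0(n+u)\bigr\}
\end{equation}
with probability at least $1-2e^{-u}$. For large $n$ this can be much sharper than both $\Delta_N(u)$ and $\delta_N(u)$. It goes beyond the theorem under discussion, and our argument does not recover it.

\section{Discussion}\label{sec:discussion}
Every proof mentioned above rests on an exponential moment estimate like Lemma~\ref{lem:mgf} and on Markov's inequality, either openly or inside a quoted theorem. Table~\ref{tab:routes} lists what each needs in addition. In the first row we allow the Hanson--Wright inequality to be replaced by its diagonal case, which is all that the original proof requires.

\begin{table}[ht]
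\centering
\caption{Steps beyond a scalar exponential moment estimate and Markov's inequality.}\label{tab:routes}
\small
\begin{tabular}{@{}p{0.27\textwidth}p{0.67\textwidth}@{}}
\toprule
Route & Additional steps \\
\midrule
Largest entry\newline\citep{Nakayama2026} & Polarization and a separate off-diagonal estimate; a union bound at an enlarged deviation level; comparison of the norm with the largest entry \\
\addlinespace
Net\newline\citep{BartlettEtAl2020} & Sub-Gaussianity of linear combinations; a covering number bound for the sphere; a union bound; passage from the net to the sphere \\
\addlinespace
Vector Bernstein\newline\citep{Pinelis1994} & A second-order differential inequality for the hyperbolic cosine of the norm; iteration over the summands; moment bounds for their norms \\
\addlinespace
This note & Convexity of $\cosh\sqrt y$ \\
\bottomrule
\end{tabular}
\end{table}

The closest argument in spirit is that of Pinelis, which follows the hyperbolic cosine of the norm through the sum one vector at a time. Here all coordinates of the sum obey the same scalar bound, so the norm can be removed at the outset and independence is used only for real variables. The averaging methods of \citet{Zhivotovskiy2024} and \citet{LiuPowerChen2025} address operator norms directly. They require, respectively, the entropy duality formula and a lower bound on a spherical exponential integral.

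\section{Conclusion}\label{sec:conclusion}
The dual bulk decomposition is a scalar Chernoff bound averaged over the entries of the noise Gram matrix. Averaging over all entries gives the remainder estimate behind NRM, and averaging over an off-diagonal block gives the one behind CDM.

\end{document}
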